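\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tp}{^\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tL}{\tilde L}

\begin{document}
\title{\LARGE\bf Gaussian Pseudo Data for Matrix Completion with\\ Unknown Sampling and Entry-Specific Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies matrix completion when every entry has its own unknown sampling rate and its own unknown symmetric error distribution. Most observations may be outliers, and whole patches may be missing. A polynomial time algorithm is developed that turns such data into a complete matrix whose law is close, in total variation, to that of the true matrix plus independent Gaussian noise. Every estimator, test and confidence set for Gaussian matrix denoising can therefore be applied with its guarantee intact. For a well conditioned incoherent $n\times n$ matrix of bounded rank, $n\,\mathrm{polylog}(n)$ observations suffice, provided the signal exceeds the spectral threshold by a polylogarithmic factor. Under contaminated normal errors the variance of the Gaussian noise is, up to a factor $1+\eps$, Huber's minimax variance divided by the lowest sampling rate. This constant is shown to be optimal, and a condition on the signal is shown to be necessary.

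\vspace*{0.3cm}
\noindent{\it Keywords: comparison of experiments, Huber function, non-uniform sampling, pseudo data, robust methods}
\end{abstract}

\section{Introduction}
Matrix completion seeks to recover a low rank matrix from a small number of its entries. The data met in recommender systems and imaging are seldom tidy. Some entries are more likely to be seen than others, some regions are not seen at all, and the frequency and size of gross errors change from one entry to the next. The sharpest statistical theory, on the other hand, is for the model
\begin{equation}\label{eq:ideal}
Z=L+sG,
\end{equation}
in which all of $L$ is observed and $G$ has independent standard normal entries.

\citet{WL} proposed to connect contaminated and clean problems through \emph{pseudo data}, a device from robust smoothing \citep{Cox,ONL}. Huberized residuals are added to a current fit and the result is passed to a non-robust method. They suggested that any matrix completion method can be made robust in this way, and proved convergence and stability for nuclear norm penalized least squares. Their suggestion raises a basic question. Can pseudo data be made so good that no method is able to tell them from clean data, and at what price?

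Later work has analyzed particular estimators. Error rates under outliers or heavy tails are given by \citet{KLT}, \citet{EvdG}, \citet{dOrsi} and \citet{WF}. For the convex program of Wong and Lee, \citet{CFMY21} obtain near-optimal Frobenius and entrywise rates under uniform sampling, when a fraction $O(1/\log n)$ of the entries are outliers with random signs. Without outliers, \citet{CFMY19} and \citet{XY} prove normal approximations for individual entries and linear forms. \citet{MRY} adapt to an unknown noise law that is common to all entries of a fully observed matrix.

Replacing a whole experiment by a Gaussian one is the subject of asymptotic equivalence \citep{BL}; see \citet{CZ} for robust nonparametric regression. Efficient reductions of this kind are used in average-case complexity \citep{MW,BBH,BH}. The closest work to ours is that of \citet{LBP}, who change one known noise law into another, entry by entry. Their reduction leaves missing entries missing, and for a Gaussian target it inflates the variance by a logarithmic factor.

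The main contribution of this paper is a reduction to~(\ref{eq:ideal}) when the sampling rates and the error laws are \emph{unknown and different for every entry}. There are then $n^2$ nuisance distributions, most of which never produce an observation, so they cannot be estimated. Nevertheless the output has, up to a vanishing error, one and the same law whatever they are. Its noise variance is the smallest possible, and is given by the minimax variance of \citet{Huber}. The key step is to run the pseudo data iteration on Gaussian vectors in such a way that their unobserved \emph{means} follow the noise-free iteration, whose fixed point is the truth.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithms. The results are stated in Section~\ref{sec:thm} and discussed in Section~\ref{sec:con}. All longer proofs are in the appendix.

\section{Matrix Completion with Unknown Sampling and Outliers}\label{sec:model}
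Let $L$ be an $n\times n$ matrix, $n\ge3$. Position $(i,j)$ is sampled a Poisson number of times with mean $p_{ij}$. Each time we record $(i,j,X)$, where
\[
X=L_{ij}+\xi,\qquad \xi\sim F_{ij}.
\]
All counts and errors are independent. This is the usual model of sampling with replacement, with a Poisson sample size. A fixed sample size is reduced to it by discarding a vanishing fraction of the data.

The algorithm is given the rank $r$ and numbers $0<p\le1$, $M>0$, $K\ge2$, $K^{-1}\le\sigma^2\le K^2$ and $0<\eps\le1$. It is also given an odd score function $\psi$ such that $|\psi|\le K$, $|\psi'|\le K$ and $\psi'$ is $K$-Lipschitz. Write $d_r(L)$ for the $r$th singular value and $\|L\|_\infty=\max|L_{ij}|$. We assume the following.
\begin{enumerate}
\item[(C1)] $L$ has rank $r$, $\|L\|_\infty\le M$ and $d_r(L)\ge nM/K$.
\item[(C2)] For every $(i,j)$, $p_{ij}\le Kp$ and $F_{ij}$ is symmetric about zero.
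\item[(C3)] There is a set $\Omega_0$, with at most $\lambda n$ positions in each row and each column, outside which
\[
p_{ij}\ge p,\qquad F_{ij}([-1,1])\ge\frac1K,\qquad \int\psi'\,dF_{ij}\ge1,\qquad\int\psi^2\,dF_{ij}\le\sigma^2 .
\]
\end{enumerate}
The $p_{ij}$, the $F_{ij}$ and $\Omega_0$ are unknown and may depend on $L$ in any way.

A $\mu$-incoherent matrix satisfies (C1) with $M=\|L\|_\infty$ and any $K$ that is at least $\mu r$ times its condition number. Conversely (C1) implies $r\le K^2$. The interval $[-1,1]$ fixes the unit of measurement, and no moments of $\xi$ are needed. Symmetry allows outliers of arbitrary magnitudes with random signs, as in \citet{CFMY21}. The set $\Omega_0$ may be unobserved or consist entirely of outliers. It models patches such as those in the inpainting experiment of \citet{WL}.

\section{Algorithms for Generating Gaussian Pseudo Data}\label{sec:alg}
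Ordinary pseudo data are biased in this model. Let $\tL$ be a preliminary fit and put $m_{ij}(t)=\int\psi(t+\xi)\,dF_{ij}(\xi)$. The sum of $\psi(X-\tL_{ij})$ over the observations at $(i,j)$ has mean $p_{ij}m_{ij}(L_{ij}-\tL_{ij})$. This is an unknown nonlinear function of the fitting error, and the only exact information about it is that it vanishes at zero. We first show how to make a sum of scores Gaussian, and then how to remove the bias.

We work with vectors $x=(a,b)$, where $a,b\in\R^{n\times r}$. The rows $a_i$ are the \emph{row blocks} of $x$ and the rows $b_j$ are its \emph{column blocks}. The Euclidean norm is $|x|$ and the largest norm of a block is $|x|_{\max}$. The product $u\cdot z=\sum u_kz_k$ is bilinear, also for complex vectors. Two operations are available on a vector $\N(\mu,\Gamma)$ when $\Gamma$ is known and $\mu$ is not. It can be \emph{padded} to any larger covariance by adding noise. By sufficiency it can also be \emph{split} into independent vectors $\N(\mu,\Gamma/t_k)$, for any positive weights with $\sum t_k=1$.

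\subsection{A General Sampler}
Let $\varphi$ be the standard normal density. For $\alpha_1,\dots,\alpha_N\in\R^r$ define the signed density
\begin{equation}\label{eq:kernel}
f=\prod_{t=1}^N(1-\alpha_t\cdot\nabla)\varphi,\qquad\text{so that}\qquad
\int e^{z\cdot y}f(y)\,dy=e^{z\cdot z/2}\prod_{t=1}^N(1+\alpha_t\cdot z).
\end{equation}
If the $\alpha_t$ are the points of a Poisson process, the last product has expectation $\exp(z\cdot\E\sum\alpha_t)$, so $f$ is exactly Gaussian on average. When the $\alpha_t$ are small, $f$ is almost a probability density, and Algorithm~\ref{alg:sampler} draws from it. The product is the Poisson estimator of exact simulation \citep[e.g.,][]{BPRF}. Rejection sampling from an almost positive signed kernel follows \citet{LBP}.

\begin{algorithm}[ht]
\caption{The General Sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\State Input $\alpha_1,\dots,\alpha_N$ with $|\alpha_t|\le\beta\le1/2$ and $\Sigma=I-\sum\alpha_t\alpha_t\tp\succeq\theta I$, where $\theta>0$.
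\State Put $\rho=\theta^{3/2}\beta^{-1/3}/6$ and $H(z)=\prod_t(1+\alpha_t\cdot z)\exp\{-\alpha_t\cdot z+(\alpha_t\cdot z)^2/2\}$.
\State Draw independent $y\sim\N(0,\Sigma)$ and $\omega\sim\N(0,\Sigma^{-1})$.
\State If $|y|\le\rho$ and $|\omega|\le\beta^{-1/3}/2$, accept with probability $\re H(\Sigma^{-1}y+\ii\omega)/2$.
\State On acceptance output $y+\sum\alpha_t$. Otherwise return to Step 3.
\end{algorithmic}
\end{algorithm}

\subsection{Integration with the Pseudo Data Iteration}
Put $\eps_0=\eps/100$ and $\kappa^2=\eps_0\sigma^2$. In the algorithm and its analysis, $\psi$ is replaced by its convolution with a centered normal law of standard deviation $h=\eps_0K^{-4}/10$, and $m_{ij}$ refers to this smoothed score.

Let $\tL=UDV\tp$ be the singular value decomposition of a rank $r$ pilot estimate. Nearby matrices of rank $r$ can be written as $\tL+\Delta(x)$, where
\begin{equation}\label{eq:chart}
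\Delta(x)=p^{-1/2}(aV\tp+Ub\tp)+p^{-1}aD^{-1}b\tp,\qquad x\in T=\{(a,b):V\tp b=0\}.
\end{equation}
Let $x^*\in T$ correspond to $L$, and put $\Delta^*=L-\tL$. Denote the rows of $U,V$ by $U_i,V_j$. Let $e_{ij}$ be the vector with $i$th row block $p^{-1/2}V_j$, $j$th column block $p^{-1/2}U_i$, and zeros elsewhere. The linear part of $\Delta_{ij}(x)$ is then $e_{ij}\cdot x$. Define
\begin{gather*}
\Psi(x)=\sum_{i,j}p_{ij}\,m_{ij}\{\Delta^*_{ij}-\Delta_{ij}(x)\}\,e_{ij},\\
A=\sum_{i,j}p_{ij}m_{ij}'(\Delta^*_{ij})e_{ij}e_{ij}\tp,\qquad
B=\frac1{1-\eps_0}\sum_{i,j}p_{ij}\Big\{\int\psi^2(\Delta^*_{ij}+\xi)\,dF_{ij}\Big\}e_{ij}e_{ij}\tp .
\end{gather*}
By symmetry $\Psi(x^*)=0$. The individual terms of $A$ and $B$ cannot be estimated, but the two sums can be estimated in operator norm, by $\hat A$ and $\hat B$ say. Let $\hat A^-$ be the inverse of the compression of $\hat A$ to $T$, extended by zero on $T^\perp$. The noise-free pseudo data iteration is $\bar x_0=0$ and
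\begin{equation}\label{eq:iter}
\bar x_t=\bar x_{t-1}+\hat A^-\Psi(\bar x_{t-1})=\hat A^-\{\Psi(0)+R(\bar x_{t-1})\},\qquad R(x)=\Psi(x)-\Psi(0)+\hat Ax .
\end{equation}

The $\bar x_t$ cannot be computed. However, $R$ varies so slowly that a very noisy Gaussian observation of $x$ can be turned into an accurate Gaussian observation of $R(x)$. This lets Algorithm~\ref{alg:main} carry a Gaussian vector with mean $\bar x_t$. A random fraction $1-\eps_0$ of the data, the \emph{main sample}, is used once, in Step 3. The rest is divided at random into small \emph{batches}, and a new batch is taken whenever data are needed.

\begin{algorithm}[ht]
\caption{{\sc Gaussian-Impute} (all laws are attained up to a small total variation error)}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the pilot $\tL$ (Lemma~\ref{lem:pilot}).
\State Compute $\hat A$ and $\hat B$ (Lemma~\ref{lem:AB}).
\State Generate $w\sim\N(\Psi(0),\hat B+2\kappa^2I)$ (Lemma~\ref{lem:score}). Split it into $w_1,\dots,w_J$, where $J=\lceil3\log_2n\rceil$, with weight $1-\eps_0$ on $w_J$ and equal weights on the others.
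\State Put $x_0=0$. For $t=1,\dots,J$, turn $x_{t-1}$ into $v_t\sim\N(R(\bar x_{t-1}),\kappa^2I)$ (Lemma~\ref{lem:rem}) and assign $x_t\leftarrow\hat A^-(w_t+v_t)$.
\State Split $x_J$ into $x'=(a',b')$ and $x''$, with weights $1-\eps_0$ and $\eps_0$.
\State Turn $x''$ into $Q=p^{-1}a^*D^{-1}b^{*\intercal}+\kappa p^{-1/2}G$ (Lemma~\ref{lem:bilinear}).
\State Pad $\tL+p^{-1/2}(a'V\tp+Ub'^{\intercal})+Q$ to covariance $(1+\eps)\sigma^2p^{-1}I$ and output it as $Z$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:thm}
\subsection{Gaussianity of the pseudo data}
Running times refer to real arithmetic. Drawing a scalar normal or uniform variable, or evaluating a derivative of the smoothed score, counts as one operation.

\begin{thm}[Gaussian Pseudo Data]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose (C1)--(C3) hold with $\lambda\le\eps K^{-C}$, and put $\Lambda=K\eps^{-1}\log(n+M)$. Then the output of Algorithm~\ref{alg:main} satisfies
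\[
d_{\rm TV}\left(Z,\ L+\sqrt{\frac{(1+\eps)\sigma^2}{p}}\;G\right)\le\frac{\Lambda^C}{\{np\min(1,M^2)\}^{1/4}} .
\]
Whenever this bound is below one, the expected running time is polynomial in $n$.
\end{thm}

The proof is completed in Appendix~\ref{app:main}. The distance is between joint laws of all $n^2$ entries, including those in $\Omega_0$. If $K$ and $M$ are fixed, it tends to zero with $n\,\mathrm{polylog}(n)$ observations, even for $\eps=1/\log n$.

It follows that any statement about any procedure in model~(\ref{eq:ideal}) remains true for that procedure applied to $Z$, with its probability changed by at most the bound. This covers error bounds in every norm, simultaneous confidence sets, and methods that exploit further structure in $L$. One may also split $Z$ into independent copies, choose a hypothesis on one and test it on another.

We now specialize to Huber's model. Let $\psi_k(t)=\max\{-k,\min(k,t)\}$ and let $\Phi$ be the normal distribution function. For $0<\tau<1$, define $k$ and $I_\tau$ by
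\[
2\varphi(k)/k-2\Phi(-k)=\tau/(1-\tau),\qquad I_\tau=(1-\tau)\{2\Phi(k)-1\}.
\]
Consider the laws $F=(1-\tau)\N(0,1)+\tau H$ with $H$ symmetric. \citet{Huber} showed that all of them satisfy $F([-k,k])\ge I_\tau$ and $\int\psi_k^2\,dF\le I_\tau$, and that one of them has Fisher information $I_\tau$.

\begin{cor}[Huber's Variance]\label{cor:huber}
Suppose (C1) and (C2) hold. Outside $\Omega_0$ let $p_{ij}\ge p$ and $F_{ij}=(1-\tau)\N(0,1)+\tau H_{ij}$, with arbitrary symmetric $H_{ij}$. If $\lambda\le\eps K^{-C}$ and $K\ge K_\tau/\eps$, where $K_\tau$ depends only on $\tau$, then the conclusion of Theorem~\ref{thm:main} holds with noise variance $(1+\eps)^3/(pI_\tau)$.
\end{cor}
\begin{proof}
Let $I_\tau\psi$ be the average of $\psi_{k'}$ over $k\le k'\le(1+\eps)k$. Its derivative is nonnegative, equals one on $[-k,k]$ and is $(\eps k)^{-1}$-Lipschitz. Also $|I_\tau\psi|\le(1+\eps)|\psi_k|$. Hence (C3) holds with $\sigma^2=(1+\eps)^2/I_\tau$.
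\end{proof}

\subsection{Optimality}
The next two results apply to all randomized procedures, however slow. They are proved in Appendix~\ref{app:lower}.

\begin{prop}[Optimal Variance]\label{prop:var}
Let $p_{ij}=p$ and $F_{ij}=F$, where $F$ has Fisher information $I_F<\infty$. If a procedure reproduces~(\ref{eq:ideal}) within total variation $\zeta$ at two matrices $L,L'$ with $\|L-L'\|_F=s$, then $s^2\ge(1-26\sqrt\zeta)/(pI_F)$.
\end{prop}

Taking $L'$ to be a multiple of $L$ and $F$ to be Huber's least informative law shows that $1/(pI_\tau)$ in Corollary~\ref{cor:huber} cannot be lowered. This is so even when the sampling is uniform and the error law is known. In the worst case, then, not knowing the $p_{ij}$ and $H_{ij}$ costs nothing to first order.

The bound in Theorem~\ref{thm:main} asks that both $np$ and $npM^2$ be at least polylogarithmic. If $np$ is a small multiple of $\log n$, some rows contain no observation. For bounded $K$, the spectral threshold is at $npM^2\asymp1$, and the conclusion fails when this quantity is a small constant.

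\begin{prop}[Weak Signals]\label{prop:weak}
For each $A_1\ge1$ there are $\beta,\zeta>0$ such that the following holds for all large $n$. Let $p_{ij}=p\le\beta^4$, $F_{ij}=\N(0,1)$, $npM^2=\beta^2$ and $s^2=A_1/p$. No procedure reproduces~(\ref{eq:ideal}) within total variation $\zeta$ for all $L=Muv\tp$ with $u,v\in\{-1,1\}^n$.
\end{prop}

\section{Concluding remarks}\label{sec:con}
Pseudo data can make every Gaussian denoising method robust to missing entries, uneven sampling and entry-specific symmetric outliers. The price is Huber's variance, the same as for a single location parameter.

The result has limits. The reduction goes in one direction only. The exponent $C$ has not been optimized, so the dependence on rank and condition number is a large polynomial, and no practical performance is claimed. The proof also uses sampling with replacement, whereas \citet{WL} sample without replacement. Only a vanishing fraction of the observations are repeats when $Kp\to0$, but the two schemes can differ for inference \citep{CKLN}, and the second is not treated here.

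\appendix
\section{Technical Details}
\subsection{Conventions}
Put $\delta=(np)^{-1/2}$ and $\eta=\delta\max(1,1/M)$, so that $n^{-1/2}\le\delta\le\eta$. The bound in Theorem~\ref{thm:main} is $\Lambda^C\eta^{1/2}$, so we may assume $\eta\le\Lambda^{-2C}$. The letter $c$ denotes absolute constants that do not depend on $C$, and $u\lesssim v$ means $u\le\Lambda^cv$. The constant $C$ is chosen last. Thus any fixed positive power of $\eta$ is smaller than any fixed power of $1/\Lambda$, and $n$ is large.

There are $\lceil c\Lambda^2\rceil$ batches, each receiving a fraction $q\gtrsim1$ of the data. The batches and the main sample are independent Poisson processes. An event holds with high probability if it fails with probability $O(n^{-3})$. If a step cannot be carried out, it returns an arbitrary value. The convex programs below need only be solved to inverse polynomial accuracy, which changes no estimate.

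We use two standard facts. First, let $Q_t$ be the points of a Poisson process of symmetric $d\times d$ matrices with $\|Q_t\|\le\beta$ and $\|\E\sum Q_t^2\|\le v$. The matrix Bernstein inequality \citep{Tropp}, passed to the Poisson limit, gives
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum Q_t-\E\sum Q_t\Big\|>u\Big)\le2d\exp\{-u^2/(2v+2\beta u)\}.
\end{equation}
It applies to vectors and rectangular matrices by dilation. Second, if $\Gamma\succeq\kappa^2I$ and $E\succeq0$, Pinsker's inequality gives
\begin{equation}\label{eq:tv}
d_{\rm TV}\{\N(\mu,\Gamma),\N(\mu+u,\Gamma+E)\}\le|u|/\kappa+\|E\|_F/\kappa^2 .
\end{equation}
Total variation errors add under composition. Each step may therefore be analyzed as if its inputs had their ideal laws.

\subsection{The general sampler}
\begin{lem}\label{lem:sampler}
The density $\hat f$ of the output of Algorithm~\ref{alg:sampler} satisfies $\|\hat f-f\|_1\le4(4/\theta)^{r/2}e^{-\rho^2/8}$.
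\end{lem}
\begin{proof}
Put $\bar\alpha=\sum\alpha_t$. The transform in~(\ref{eq:kernel}) equals $\exp(\bar\alpha\cdot z+z\tp\Sigma z/2)H(z)$. The inequality $|1+w|\le\exp(\re w+|w|^2/2)$ gives
\begin{equation}\label{eq:H}
|H(u+\ii\omega)|\le\exp\{u\tp(I-\Sigma)u\}.
\end{equation}
For every real $u$, Fourier inversion with $z=u+\ii\omega$ yields
\[
f(\bar\alpha+y)=(2\pi)^{-r}\int\exp(-z\cdot y+z\tp\Sigma z/2)H(z)\,d\omega .
\]
With $u=y/2$ we get $|f(\bar\alpha+y)|\le(2\pi\theta)^{-r/2}e^{-|y|^2/4}$. The integral of this over $|y|>\rho$ is at most $(4/\theta)^{r/2}e^{-\rho^2/8}$. With $u=\Sigma^{-1}y$ we get
\[
f(\bar\alpha+y)=\varphi_\Sigma(y)\,\E_\omega\re H(\Sigma^{-1}y+\ii\omega),\qquad\omega\sim\N(0,\Sigma^{-1}),
\]
where $\varphi_\Sigma$ is the $\N(0,\Sigma)$ density. Let $|y|\le\rho$. By~(\ref{eq:H}), the event $|\omega|>\beta^{-1/3}/2=3\rho\theta^{-3/2}$ contributes at most $e^{\rho^2/\theta^2}2^{r/2}e^{-9\rho^2/(4\theta^2)}\le2^{r/2}e^{-\rho^2}$ to the expectation. Off this event $|z|\le2\beta^{-1/3}/3$. Hence $|\alpha_t\cdot z|\le1/2$ and $|\log H(z)|\le\sum|\alpha_t\cdot z|^3\le\beta|z|^3\le8/27$, so the acceptance probability lies in $[0,1]$.

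Twice the subdensity of an accepted draw is therefore within $2(4/\theta)^{r/2}e^{-\rho^2/8}$ of $f$ in $L^1$. Since $\int f=1$, normalizing at most doubles the error. The acceptance rate is close to $1/2$ when the error is small.
\end{proof}

\begin{lem}\label{lem:poisson}
Suppose we observe a finite Poisson process of vectors $\alpha\in\R^{2nr}$, each with at most one nonzero row block and at most one nonzero column block. Put $\mu=\E\sum\alpha$ and $S=\E\sum\alpha\alpha\tp$. Assume $|\alpha|\lesssim\eta^{1/4}$ and $|\mu|_{\max}\lesssim1$. For each block $v$ let a known matrix $\Gamma_v$ satisfy $S_{vv}+\Lambda^{-c}I\preceq\Gamma_v\preceq\Lambda^cI$. Then one can generate, within total variation $1/n$, a Gaussian vector with mean $\mu$ whose covariance is $S$ with each diagonal block $S_{vv}$ replaced by $\Gamma_v$.
\end{lem}
\begin{proof}
After multiplying block $v$ by $\Gamma_v^{-1/2}$, we may assume $\Gamma_v=I$, $S_{vv}\preceq(1-2\theta)I$ with $\theta\gtrsim1$, and $|\alpha|\le\beta=\eta^{1/5}$. Let $f_v$ be the kernel~(\ref{eq:kernel}) built from the blocks $\alpha_v$. Call $v$ good if $\sum\alpha_v\alpha_v\tp\preceq(1-\theta)I$. Independently for each $v$, run Algorithm~\ref{alg:sampler} if $v$ is good and output a standard normal vector otherwise. Let $\hat f_v$ be the resulting density and put $D_v=\|f_v-\hat f_v\|_1$.

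We claim that $\E D_v^2\le n^{-6}$. For good $v$, Lemma~\ref{lem:sampler} gives $D_v\le n^{-4}$. By~(\ref{eq:bern}), $v$ is bad with probability at most $2r\exp\{-\theta^2/(4\beta^2)\}$. Put $P(z)=\prod(1+\alpha_v\cdot z)$ and let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^r$. The Hermite coefficients of $f_v/\varphi$ are the monomial coefficients of $P$, so
\[
\|f_v\|_1^2\le\int f_v^2/\varphi=\E_\zeta|P(\zeta)|^2 .
\]
A Poisson process satisfies $\E\prod g(\alpha)=\exp[\E\sum\{g(\alpha)-1\}]$. For fixed $\zeta$ this gives
\[
\E|P(\zeta)|^2\le e^{2|\mu_v||\zeta|+(1-2\theta)|\zeta|^2},\qquad
\E|P(\zeta)|^4\le e^{4|\mu_v||\zeta|+11|\zeta|^2}\quad\text{if }|\zeta|\le1/\beta .
\]
The second bound uses $|1+w|^4\le1+4\re w+11|w|^2$ for $|w|\le1$. Consider $\E[1_{\rm bad}|P(\zeta)|^2]$. By the first bound, the region $|\zeta|>\beta^{-1/2}$ contributes at most $\exp\{-1/(\Lambda^c\beta)\}$. By the second bound and Cauchy--Schwarz, the rest contributes at most $\sqrt{2r}\exp\{6/\beta-\theta^2/(8\beta^2)\}$. As $D_v^2\le2+2\|f_v\|_1^2$, the claim follows.

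Telescoping gives $\|\bigotimes f_v-\bigotimes\hat f_v\|_1\le\prod(1+D_v)-1$. The $D_v$ of the row blocks are independent, and so are those of the column blocks. By Cauchy--Schwarz the expectation of the right side is at most $(1+n^{-3})^{2n}-1\le1/n$.

It remains to identify $\E\bigotimes f_v$. Use superscripts $1$ and $2$ for the row and column halves. At imaginary $z$ its transform is
\[
e^{z\cdot z/2}\,\E\prod_\alpha(1+\alpha^1\cdot z^1)(1+\alpha^2\cdot z^2)=\exp(z\cdot z/2+\mu\cdot z+z^1\cdot S^{12}z^2).
\]
This is the transform of the asserted Gaussian law.
\end{proof}

\subsection{The pilot and the matrices $\hat A$ and $\hat B$}
The pilot combines a constrained Huber fit, of the type studied by \citet{EvdG}, with row and column regressions.

\begin{lem}\label{lem:pilot}
From $O\{\log(n+M)\}$ batches one can compute a matrix $\tL$ of rank $r$ such that $\|\tL-L\|_\infty\lesssim\delta$ with probability at least $1-1/n$.
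\end{lem}
\begin{proof}
Suppose $L^0$ has rank at most $r$ and $\|L^0-L\|_\infty\le\rho\le M$, with $\rho$ known. Initially $L^0=0$ and $\rho=M$. We show how to halve $\rho$ unless $\rho\lesssim\delta$.

\emph{Global fit.} On a new batch, let $\check L$ minimize the Huber loss with derivative $\psi_k$, $k=1+2\rho$, over matrices $Y$ with $\|Y-L^0\|_\infty\le\rho$ and $\|Y-L^0\|_*\le\sqrt{2r}\,n\rho$. The matrix $L$ is feasible. By symmetry and convexity, an observation at $(i,j)$ has nonnegative expected excess loss relative to $L$. Outside $\Omega_0$ this excess is at least $(Y_{ij}-L_{ij})^2/(2K)$.

Condition on the batch size, which is within a factor two of its mean. The loss is $k$-Lipschitz, and the sum of the sampled matrix units with random signs has expected operator norm $\lesssim\sqrt{np}$. By symmetrization, contraction and the bounded differences inequality, the total excess loss is uniformly within $\Lambda^ck\,n\rho\sqrt{np}$ of its mean, with high probability. On $\Omega_0$ we use $|\check L_{ij}-L_{ij}|\le2\rho$. Therefore
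\[
\|\check L-L\|_F\le n\varrho,\qquad\varrho=2\sqrt\lambda\,\rho+\Lambda^c\sqrt{(1+\rho)\rho\delta}.
\]
Note that $\varrho/M\le2\sqrt\lambda+\Lambda^c\sqrt{2\eta}$ is below any prescribed fixed power of $1/K$.

\emph{Regressions.} Let $\check U,\check V$ hold the top $r$ singular vectors of $\check L$. Since $\|\check L\|_\infty\le3M$ and $d_r(\check L)\ge nM/(2K)$, their rows have norm at most $6K/\sqrt n$. In the same way the singular vector matrices of $L$ have rows of norm at most $K/\sqrt n$. As $\|L(I-\check V\check V\tp)\|\le2n\varrho$, the $i$th row $u_i$ of $L(I-\check V\check V\tp)$ satisfies $|u_i|\le2K\sqrt n\varrho$.

Put $P=L\check V$. On a new batch, regress the observations of row $i$ on $\check V_j$ under Huber loss with threshold $k'=K^{c_1}(1+\varrho)$, where $c_1$ is a large absolute constant. Call the result $\hat P_i$. Since $|\E\psi_{k'}(t+\xi)|\le|t|$, (\ref{eq:bern}) bounds the gradient at $P_i$ by $qKp|u_i|+\Lambda^ck'\sqrt p$.

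On the ball of radius $k'\sqrt n/(24K)$ about $P_i$, the loss is quadratic for every observation with $|\xi|\le1$ and $|u_{ij}|\le k'/4$. The columns with $(i,j)\in\Omega_0$ or $|u_{ij}|>k'/4$ number at most $(\lambda+64K^{2-2c_1})n$. They contribute at most $I/2$ to $\sum_j\check V_j\check V_j\tp=I$. By~(\ref{eq:bern}), the objective is $qp/(4K)$-strongly convex on the ball. Convexity now gives, for all $i$ with high probability,
\[
|\hat P_i-P_i|\le\sqrt n\,\omega,\qquad\omega=16K^3\varrho+\Lambda^c(1+\varrho)\delta,
\]
because this distance is less than the radius. Column regressions estimate $P'=L\tp\check U$ by some $\hat P'$ with the same accuracy.

\emph{Update.} We have $L=P(\check U\tp P)^{-1}P'^{\intercal}$. The rows of $P$ and $P'$ have norm at most $\sqrt nM$, and $d_r(\check U\tp P)\ge nM/(2K)$. Also $\|\check U\tp(\hat P-P)\|\le n\omega\le nM/(4K)$. Hence $L^1=\hat P(\check U\tp\hat P)^{-1}\hat P'^{\intercal}$ satisfies
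\[
\|L^1-L\|_\infty\le cK^2\omega\le K^c\sqrt\lambda\,\rho+\Lambda^c\big\{\sqrt{(1+\rho)\rho\delta}+(1+\rho)\delta\big\}.
\]
This is at most $\rho/2$ unless $\rho\lesssim\delta$. At most $\log_2(M/\delta)$ rounds are needed.
\end{proof}

From now on we condition on such a pilot. Since $\delta/M\le\eta$, we have $\|\tL\|_\infty\le1.1M$ and $d_r(\tL)\ge0.9nM/K$. Thus
\begin{equation}\label{eq:sizes}
|U_i|,|V_j|\le2K/\sqrt n,\qquad|e_{ij}|\lesssim\delta,\qquad p^{-1}\|D^{-1}\|\lesssim\delta\eta .
\end{equation}
The identity $L=LV(U\tp LV)^{-1}U\tp L$ shows that $\Delta(x^*)=\Delta^*$ for
\[
a^*=\sqrt p\,\Delta^*V,\qquad b^*=\sqrt p\,(I-VV\tp)\Delta^{*\intercal}U(V\tp L\tp U)^{-1}D .
\]
Here $\|(V\tp L\tp U)^{-1}D\|\le2$, so $|x^*|_{\max}\lesssim1$.

Call a symmetric $2nr\times2nr$ matrix \emph{admissible} if its nonzero off-diagonal $r\times r$ blocks all link a row block with a column block and have Frobenius norm at most $10K^5/n$. Both $A$ and $B$ are admissible. The off-diagonal part $E$ of an admissible matrix satisfies
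\begin{equation}\label{eq:off}
\|E\|_F\lesssim1,\qquad|Ex|_{\max}\lesssim|x|/\sqrt n .
\end{equation}

\begin{lem}\label{lem:AB}
From one batch one can compute admissible $\hat A,\hat B$ such that, with high probability, $\|\hat A-A\|+\|\hat B-B\|\lesssim\delta$. On this event, as quadratic forms on $T$,
\begin{equation}\label{eq:order}
\hat A\succeq(1-2\eps_0)I,\qquad\hat B\preceq\frac{\sigma^2}{1-\eps_0}(\hat A+2\eps_0I).
\end{equation}
Moreover $\|\hat A\|+\|\hat B\|\lesssim1$ and $|\hat A^-y|_{\max}\lesssim|y|_{\max}$ for all $y$.
\end{lem}
\begin{proof}
We have $p\sum(e_{ij}\cdot x)^2=\|aV\tp+Ub\tp\|_F^2\le2|x|^2$. This sum equals $|x|^2$ if $x\in T$ or if $x$ has a single nonzero block. The terms with $(i,j)\in\Omega_0$ contribute at most $8\lambda K^2|x|^2$.

The batch sum $q^{-1}\sum\psi'(X-\tL_{ij})e_{ij}e_{ij}\tp$ has mean $A$. By~(\ref{eq:bern}) with $\beta,v\lesssim\delta^2$, its error is $\lesssim\delta$. Let $\hat A$ be the admissible matrix nearest to it in operator norm; finding it is a convex program. Define $\hat B$ in the same way. The error and norm bounds follow.

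Put $A_0=\sum_{(i,j)\notin\Omega_0}p_{ij}e_{ij}e_{ij}\tp$, so that $\|A_0\|\le2K$. Smoothing and the shift by $\Delta^*_{ij}$ change the two integrals in (C3) by at most $2K^2(h+\|\Delta^*\|_\infty)$. By the choice of $h$ and the bound on $\lambda$,
\[
\hat A\succeq A_0-\eps_0I,\qquad(1-\eps_0)\hat B\preceq\sigma^2(A_0+\eps_0I).
\]
Also $A_0\succeq(1-\eps_0)I$ on $T$ and on each single block. This proves~(\ref{eq:order}), and shows that the diagonal blocks of $\hat A$ are at least $I/2$.

Finally let $u=\hat A^-y$. Then $|u|\le2|y|$, and $\hat Au-y$ lies in $T^\perp$ and has norm $\lesssim|y|$. Elements of $T^\perp$ have the form $(0,VW)$, so $|\hat Au-y|_{\max}\lesssim|y|/\sqrt n$. By~(\ref{eq:off}), each block satisfies $|\hat A_{vv}u_v|\lesssim|y_v|+|y|/\sqrt n\lesssim|y|_{\max}$.
\end{proof}

We condition on $\hat A$ and $\hat B$ as well. The sequence~(\ref{eq:iter}) is then deterministic. Write
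\begin{equation}\label{eq:R}
R(x)=(\hat A-A)x+\sum_{i,j}p_{ij}g_{ij}(a_i,b_j)e_{ij},
\end{equation}
where $g_{ij}=m_{ij}\{\Delta^*_{ij}-\Delta_{ij}(x)\}-m_{ij}(\Delta^*_{ij})+m_{ij}'(\Delta^*_{ij})\,e_{ij}\cdot x$. The smoothing ensures that
\begin{equation}\label{eq:deriv}
\sup|\psi^{(d)}|/d!\le Kh^{-d}\qquad(d\ge0),
\end{equation}
and the same holds for $m_{ij}$.

\begin{lem}\label{lem:contract}
For all $t$, $|\bar x_t|_{\max}\lesssim1$ and $|\bar x_t-x^*|\le2^{-t}|x^*|$.
\end{lem}
\begin{proof}
On the convex set $|x|_{\max}\le\eta^{-1/10}$, (\ref{eq:sizes}) gives $|\Delta_{ij}(x)|\lesssim\delta\eta^{-1/10}$ and $|\nabla\Delta_{ij}(x)-e_{ij}|\lesssim\delta\eta^{9/10}$. Hence $|\nabla g_{ij}|\lesssim\delta\eta^{9/10}$. As $p\delta^2=1/n$, each term of the sum in~(\ref{eq:R}) has Lipschitz constant $\lesssim\eta^{9/10}/n$. Each term involves two blocks, and each block occurs in $n$ terms. The sum therefore has Lipschitz constant $\lesssim\eta^{9/10}$ in both $|\cdot|$ and $|\cdot|_{\max}$.

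Since $\Psi(x^*)=0$, the error $u_t=\bar x_t-x^*$ obeys $u_{t+1}=\hat A^-\{R(\bar x_t)-R(x^*)\}$. While $\bar x_t$ is in the above set, Lemma~\ref{lem:AB} and~(\ref{eq:off}) give
\[
|u_{t+1}|\le\tfrac12|u_t|,\qquad|u_{t+1}|_{\max}\le\tfrac12|u_t|_{\max}+\Lambda^c|u_t|/\sqrt n .
\]
We have $|u_0|_{\max}\lesssim1$. By induction $|\bar x_t|_{\max}\lesssim1$ uniformly in $t$, so the sequence never leaves the set.
\end{proof}

\subsection{Gaussian observations of the score and the remainder}
\begin{lem}\label{lem:score}
From the main sample and one batch one can generate $\N(\Psi(0),\hat B+2\kappa^2I)$ with total variation error $\lesssim\delta$.
\end{lem}
\begin{proof}
Attach to each observation of the main sample the vector $\alpha=\psi(X-\tL_{ij})e_{ij}/(1-\eps_0)$. Then $|\alpha|\lesssim\delta$, $\mu=\Psi(0)$ and $S=B$. Since $m_{ij}(0)=0$, we have $|\mu|_{\max}\lesssim np\delta^2=1$. Apply Lemma~\ref{lem:poisson} with $\Gamma_v=\hat B_{vv}+\kappa^2I$. It yields a Gaussian vector with mean $\Psi(0)$ and covariance
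\[
\hat B+\kappa^2I-\begin{pmatrix}0&E\\E\tp&0\end{pmatrix},\qquad E=\hat B^{12}-B^{12}.
\]
The unknown matrix $E$ has $\|E\|\lesssim\delta$ and $\|E\|_F\lesssim1$. Its Frobenius norm need not be small, so we cancel it.

Draw a standard normal $g\in\R^{nr}$; with high probability $|g|_{\max}\lesssim1$. Attach to each observation of the batch the vector whose only nonzero block is the $i$th row block
\[
\psi^2(X-\tL_{ij})\,(U_i\cdot g_j)V_j/\{pq(1-\eps_0)\}.
\]
Given $g$, these vectors have norm $\lesssim\delta^2$, their sum has mean $B^{12}g$ with blocks $\lesssim1$, and $\|S_{vv}\|\lesssim\delta^2$. Lemma~\ref{lem:poisson} with $\Gamma_v=\kappa^4I$ produces $\N(B^{12}g,\kappa^4I)$. Subtracting it from $\hat B^{12}g$ gives $Eg+\kappa^2g'$, with $g'$ standard normal and independent of $g$.

Now add $(\kappa^{-1}Eg+\kappa g',\ \kappa g)$ to the first vector. The sum is Gaussian with mean $\Psi(0)$ and covariance $\hat B+2\kappa^2I+\mathrm{diag}(\kappa^{-2}EE\tp,0)$. Since $\|EE\tp\|_F\le\|E\|\|E\|_F\lesssim\delta$, (\ref{eq:tv}) finishes the proof.
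\end{proof}

The next lemma is the key step. It uses the device of \citet{Stef}: if $G,G'$ are independent standard normal vectors, then
\begin{equation}\label{eq:stef}
\E P\{x+s(G+\ii G')\}=P(x)\qquad\text{for every polynomial }P.
\end{equation}

\begin{lem}\label{lem:rem}
Let $x=(a,b)$ be unknown, with $|x|_{\max}\lesssim1$. From a Gaussian vector with mean $x$ and known covariance of norm $\lesssim1$, and from $O(\log n)$ batches, one can generate $\N(R(x),\kappa^2I)$ with total variation error $\lesssim\eta$.
\end{lem}
\begin{proof}
We generate the row half. The column half is generated in the same way from independent splits and batches. Put $\ell=\lceil\log n\rceil$. By padding, splitting and adding imaginary noise, form independent arrays $\tilde b$ and $\tilde a^{(0)},\dots,\tilde a^{(\ell)}$. They are distributed as $b+s(G+\ii G')$ and $a+s(G+\ii G')$ respectively, with $s\lesssim1$. Put $\tilde x^{(t)}=(\tilde a^{(t)},\tilde b)$ and
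\[
Y_i^{(t)}=\re\left[\frac1{q\sqrt p}\sum_{(i,j,X)}V_j\sum_{d=1}^{\ell}\frac{\psi^{(d)}(X-\tL_{ij})}{d!}\{-\Delta_{ij}(\tilde x^{(t)})\}^d+(\hat A\tilde x^{(t)})_i\right].
\]
The outer sum is over the observations of row $i$ in the $t$th batch. Since $\hat A$ is admissible, $Y_i^{(t)}$ depends on $\tilde a^{(t)}$ only through its $i$th row. Given $\tilde b$, the $Y_i^{(t)}$ are therefore independent, and identically distributed in $t$.

Let $g^\ell_{ij}$ and $R^\ell$ be the polynomials obtained from $g_{ij}$ and $R$ by replacing $m_{ij}$ with its Taylor polynomial of degree $\ell$ at $\Delta_{ij}^*$. By~(\ref{eq:deriv}), $|R^\ell(x)-R(x)|\le1/n$. Write $\|\cdot\|_{(k)}=(\E|\cdot|^k)^{1/k}$. For $k\lesssim1$, Gaussian moment bounds, (\ref{eq:sizes}) and~(\ref{eq:deriv}) give
\begin{equation}\label{eq:mom}
\big\|\max_{i,j}|\Delta_{ij}(\tilde x^{(t)})|\big\|_{(k)}\lesssim\delta,\qquad\|g^\ell_{ij}(\tilde a_i^{(t)},\tilde b_j)\|_{(k)}\lesssim\delta\eta .
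\end{equation}
Indeed, the bilinear term of $g_{ij}^\ell$ has norm $\lesssim\delta\eta$, and its Taylor term of order $d\ge2$ has norm at most $(\Lambda^c\delta)^d$. The same bounds hold with $a$ in place of $\tilde a^{(t)}$.

\emph{The mean.} Averaging over the batch turns $Y_i^{(t)}$ into $\re R_i^\ell(\tilde x^{(t)})$. By~(\ref{eq:stef}), $\mu_i:=\E(Y_i^{(t)}\mid\tilde b)=\re R_i^\ell(a,\tilde b)$. Put $E=\hat A^{12}-A^{12}$ and $\re\tilde b=b+sG$. Then~(\ref{eq:R}) gives
\[
\mu_i=R_i^\ell(x)+s(EG)_i+u_i,\qquad u_i=\re\sum_jp_{ij}p^{-1/2}\{g^\ell_{ij}(a_i,\tilde b_j)-g^\ell_{ij}(a_i,b_j)\}V_j .
\]
The terms of $u_i$ are independent. They are centered by~(\ref{eq:stef}) and have root mean square $\lesssim\eta/n$ by~(\ref{eq:mom}). Hence $\E\sum_i|u_i|^2\lesssim\eta^2$.

\emph{The spread.} The difference $Y_i^{(t)}-\re(E\tilde b)_i$ is the real part of a sum of three terms. The first is the batch sum minus its mean given $\tilde x^{(t)}$. It has $\lesssim\delta^{-2}$ summands on average, each of size $\lesssim\delta^2$ in the sense of~(\ref{eq:mom}), so its $\|\cdot\|_{(k)}$ norm is $\lesssim\delta$ by~(\ref{eq:bern}). The second is $(\hat A-A)_{ii}\tilde a_i^{(t)}$, with norm $\lesssim\delta$. The third is $\sum_jp_{ij}p^{-1/2}g_{ij}^\ell V_j$, with norm $\lesssim\eta$. Thus $\|Y_i^{(t)}-Y_i^{(0)}\|_{(k)}\lesssim\eta$.

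For $t\ge1$ let $\alpha_i^{(t)}$ equal $Y_i^{(t)}-Y_i^{(0)}$ if this has norm at most $\eta^{1/4}$, and zero otherwise. Taking $k=10\ell$ shows that the truncated part has expected norm at most $n^{-3}$.

\emph{Sampling.} For each row draw $N_i\sim\mathrm{Poisson}(1)$ and keep $\alpha_i^{(1)},\dots,\alpha_i^{(N_i)}$. Some $N_i$ exceeds $\ell$ with probability at most $n/\ell!\le1/n$, so we may argue as if the supply were unlimited. Given $\tilde b$ and $Y^{(0)}$, the retained vectors form a Poisson process. Apply Lemma~\ref{lem:poisson} with $\Gamma_v=\kappa^2I$ and add $Y^{(0)}$. With average error $\lesssim1/n$, the result is conditionally $\N(\mu,\kappa^2I)$.

By~(\ref{eq:tv}), removing the $u_i$ and replacing $R^\ell$ by $R$ costs $\lesssim\eta$. After averaging over $G$, what remains is Gaussian with the required mean and covariance $\kappa^2I+s^2EE\tp$. As $\|EE\tp\|_F\le\|E\|\|E\|_F\lesssim\delta$, another use of~(\ref{eq:tv}) completes the proof.
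\end{proof}

\subsection{The bilinear term}
It remains to pass from Gaussian observations of two factors to a Gaussian observation of their product. Let $W_N$ be a symmetric $N\times N$ matrix with density proportional to $\exp(-\|W\|_F^2/2)$. The proof below trades an $N\times N$ Gaussian matrix for an $r\times r$ one, in the spirit of the Hubbard--Stratonovich dualities of random matrix theory.

\begin{lem}\label{lem:bilinear}
Let $y\in\R^{N\times r}$ be unknown, $r\le N$, and put $b_0^2=Nr+|y|^2$. Suppose $\gamma>0$ and $\gamma b_0$ is below a small absolute constant. From independent $y_1,y_2\sim\N(y,I/2)$ one can generate $\gamma^2yy\tp/2+\gamma W_N$ with total variation error at most $c\sqrt r\,\gamma b_0+1/N$, in expected time polynomial in $N$ and $\log(1/\gamma)$.
\end{lem}
\begin{proof}
Consider two experiments. In the first, $Y=\gamma^2yy\tp/2+\gamma W_N$, and given $Y$ the matrix $S\in\R^{N\times r}$ is Gaussian with mean $(I+Y)y$ and independent columns of covariance $I+Y$. In the second, $Y=\gamma^2y\tp y/2+\gamma W_r$, and $S$ is Gaussian with mean $y(I+Y)$ and independent rows of covariance $I+Y$. Restrict both to the event $\|Y\|\le1/2$. By Gaussian concentration its complement has probability at most $e^{-1/(32\gamma^2)}$. Let $f_1,f_2$ be the resulting subdensities of $S$.

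\emph{The two laws of $S$ are close.} In the first experiment the Fourier transform at $t$ is
\[
e^{\ii\langle t,y\rangle-|t|^2/2}\,\E\big[1_{\|Y\|\le1/2}\exp\langle Y,zz\tp-yy\tp\rangle/2\big],\qquad z=y+\ii t .
\]
Without the indicator the expectation equals $\exp[\gamma^2\{\tr(zz\tp)^2-\tr(yy\tp)^2\}/8]$. In the second experiment $z\tp z$ and $y\tp y$ appear instead, and the traces are the same.

For $|t|\le1/\gamma$, Cauchy--Schwarz shows that removing the indicator changes either transform by at most $\exp\{-1/(64\gamma^2)-|t|^2/2+\gamma^2|t|^4/4\}$. For $|t|>1/\gamma$, both transforms are at most $e^{-|t|^2/4}$ in modulus. They therefore differ everywhere by at most $2e^{-1/(64\gamma^2)}e^{-|t|^2/8}$, and inversion gives $\sup|f_1-f_2|\le2e^{-1/(64\gamma^2)}$. Both densities are also at most $\exp(|y|^2-|S|^2/6)$. Integrating the geometric mean of the two bounds yields
\[
\|f_1-f_2\|_1\le\sqrt2\,(12\pi)^{Nr/2}\exp\{|y|^2/2-1/(128\gamma^2)\}\le c\gamma .
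\]

\emph{The second experiment can be simulated.} In its definition of $Y$, replace $y\tp y$ by $y_1\tp y_1-NI/2$. The expected Frobenius error is at most $c\sqrt r\,b_0$, so this costs $c\sqrt r\,\gamma b_0$ in total variation. Then obtain $S$ by padding $y_2(I+Y)$. This is possible because $(I+Y)^2/2\preceq I+Y$.

\emph{In the first experiment $S$ is sufficient.} The term $\langle Y,yy\tp\rangle/2$ in the log density of $Y$ cancels against the same term in the log density of $S$ given $Y$. Hence the log density of $Y$ given $S$ is, up to a constant,
\[
-\frac{\|Y\|_F^2}{2\gamma^2}-\frac r2\log\det(I+Y)-\frac12\tr\{S\tp(I+Y)^{-1}S\},\qquad\|Y\|\le\frac12 ,
\]
which does not involve $y$. The last term is concave, and the middle one has Hessian at most $2r\le\gamma^{-2}$. The density is thus log-concave on a convex body, and can be sampled within total variation $1/N$ in polynomial time \citep{LV}. Draw $S$ from the second experiment and then $Y$ from this conditional law.
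\end{proof}

\subsection{Proof of Theorem~\protect\ref{thm:main}}\label{app:main}
\begin{proof}
Condition on the events of Lemmas~\ref{lem:pilot} and~\ref{lem:AB}. By Lemma~\ref{lem:score} we may take $w_1,\dots,w_J$ to be independent Gaussian vectors with mean $\Psi(0)$ and known covariances of norm $\lesssim1$.

Suppose $x_{t-1}$ is Gaussian with mean $\bar x_{t-1}$ and known covariance of norm $\lesssim1$. By Lemmas~\ref{lem:contract} and~\ref{lem:rem}, $v_t$ is $\N(R(\bar x_{t-1}),\kappa^2I)$ up to an error $\lesssim\eta$. It is independent of $w_t,\dots,w_J$. So $x_t$ is Gaussian with mean $\bar x_t$ and covariance $\hat A^-\{\mathrm{Cov}(w_t)+\kappa^2I\}\hat A^-$. This does not involve the previous covariance, so the bounds are uniform in $t$.

By Lemma~\ref{lem:contract} and~(\ref{eq:tv}), the mean of $x_J$ may be replaced by $x^*$ at a cost $\lesssim1/n$. By~(\ref{eq:order}), on $T$,
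\[
\mathrm{Cov}(x_J)\preceq\frac{\sigma^2}{(1-\eps_0)^2}\hat A^-(\hat A+5\eps_0I)\hat A^-\preceq(1+10\eps_0)\sigma^2I .
\]

For a suitable known $s_1$ with $1\le s_1\lesssim1$, the vector $x''$ provides two independent $\N(y,I/2)$ observations of
\[
y=\frac1{s_1}\begin{pmatrix}a^*D^{-1}/\|D^{-1}\|\\ b^*\end{pmatrix}\in\R^{2n\times r}.
\]
Apply Lemma~\ref{lem:bilinear} with $\gamma=\sqrt2\,s_1^2\|D^{-1}\|/(\kappa\sqrt p)$. By~(\ref{eq:sizes}), $\gamma\lesssim\eta/\sqrt n$, while $b_0\lesssim\sqrt n$. The error is thus $\lesssim\eta$. The upper right $n\times n$ block of the output, multiplied by $\sqrt2\kappa/(\gamma\sqrt p)$, has the law required of $Q$ in Step 6. It is independent of $x'$.

By~(\ref{eq:chart}), the matrix formed in Step 7 is Gaussian with mean $\tL+\Delta(x^*)=L$. The map $(a,b)\mapsto aV\tp+Ub\tp$ is an isometry on $T$, so its covariance is known and is at most
\[
\Big(\frac{1+10\eps_0}{1-\eps_0}+\eps_0\Big)\frac{\sigma^2}pI\preceq\frac{(1+\eps)\sigma^2}pI .
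\]
Padding gives the target law. That law does not depend on the variables on which we conditioned. The $O(J)$ errors sum to $\lesssim\eta$, which is at most $\Lambda^C\eta^{1/2}$. Finally $\Lambda\le n$, and the algorithm consists of polynomially many convex programs, matrix operations and calls to the two samplers.
\end{proof}

\subsection{Proofs of Propositions~\protect\ref{prop:var} and~\protect\ref{prop:weak}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:var}]
If $f$ is the density of $F$, then $\frac12\int\{\sqrt{f(x-t)}-\sqrt{f(x)}\}^2dx\le I_Ft^2/8$. The Hellinger affinity between the two Poisson experiments is therefore at least $\exp(-pI_Fs^2/8)$, and a randomized map cannot decrease it. The two Gaussian laws have affinity $e^{-1/8}$. Moving one law by $\zeta$ in total variation changes an affinity by at most $\sqrt{2\zeta}$. Hence $\exp(-pI_Fs^2/8)\le e^{-1/8}+2\sqrt{2\zeta}$. Taking logarithms gives the claim.
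\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Take $\beta^2=1/(12\sqrt{A_1})$ and draw $u,v$ uniformly. For a matrix $Z$, let $S$ be its matrix of signs if that has operator norm at most $4\sqrt n$, and let $S=0$ otherwise. Then $t=n^{-3/2}u\tp Sv$ lies in $[-4,4]$. Under~(\ref{eq:ideal}), given $u$ and $v$, the signs are independent with means $\{2\Phi(M/s)-1\}u_iv_j$. The norm condition holds with probability tending to one, so $\E t\to\beta\sqrt{2/(\pi A_1)}$.

If $Z$ is computed from the data, then $\E t\le n^{-3/2}\sum\E|\pi_{ij}|$, where $\pi_{ij}=\E(u_iv_j\mid\text{data})$. We use Theorem~3.6 of \citet{AB}. For uniform signs whose products are observed through independent symmetric edge channels, it bounds $\E\pi_{ij}^2$ by the probability that $i$ and $j$ are connected in a bond percolation. Each edge is open with probability equal to the same second moment computed from that edge alone. With $N$ observations on an edge, that moment is $\E\tanh(NM^2+\sqrt NMg)\le NM^2$, where $g\sim\N(0,1)$. So an edge is open with probability at most $pM^2=\beta^2/n$.

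There are at most $n^{2k}$ paths of length $2k+1$ from row $i$ to column $j$. Hence $\E\pi_{ij}^2\le2\beta^2/n$. Given that $(i,j)$ is unobserved, the direct edge is absent and the bound becomes $2\beta^6/n$. The position is observed with probability at most $p\le\beta^4$, so by Cauchy--Schwarz
\[
\E t\le\sqrt2(\beta^3+\beta\sqrt p)\le3\beta^3=\beta/(4\sqrt{A_1}).
\]
For large $n$ the two expectations differ by more than $\beta/(2\sqrt{A_1})$. The claim follows with $\zeta=\beta/(16\sqrt{A_1})$.
\end{proof}

\end{document}
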